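# An Elementary Proof of the Concentration Bounds for First Passage Times in Classical and Quantum Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakewell-Smith, Girotti, Guţă and Garrahan bounded the fluctuations of the time of the $k$-th jump of a Markov process, for every $k$, in terms of the absolute spectral gap of its jump chain. Their argument sums the perturbation series of an eigenvalue. We replace it by one inequality for the norm of a $2\times2$ block operator, proved by completing a square. This gives: (i) their bound for the dynamical activity of a finite irreducible Markov chain; (ii) their bound for the total counts of a finite-dimensional quantum Markov process with irreducible jump channel, with at least twice the exponent; and (iii) their bound for finite-dimensional irreducible quantum reset processes, by an argument that allows a waiting time to be correlated with the outcome of the jump. For irreducible dynamics in finite dimension, we also include short proofs of their large deviation principle and tail bound for arbitrary counting observables.

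## 1 Introduction and Summary of Results

A molecular motor takes a random time to make a prescribed number of steps, and an atom takes a random time to emit a prescribed number of photons. These are first passage times (FPTs) of counting observables, and their spread determines how well such systems keep time. Thermodynamic uncertainty relations [2–4] show that fluctuations cannot be too small. Concentration inequalities, also called inverse uncertainty relations [5, 6], show that they cannot be too large.

Bakewell-Smith, Girotti, Guţă and Garrahan [1] obtained bounds of the second kind for FPTs. Their central result is a two-sided Bernstein-type inequality for the time of the $k$-th jump, in a classical, a quantum and a reset version [1, Theorems 3, 11 and 13]. Their proof passes to a León–Perron operator [7] through comparison lemmas from [8]. It then expands the leading eigenvalue in Kato's series [9], estimates the terms of every order, and counts them following Lezaud [10].

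We show that all of these steps can be omitted. The moment generating function (MGF) of the FPT is a matrix element of $M^k$ for a tilted transition operator $M$. We split $M$ into four blocks, along the constants and their orthogonal complement, and bound $\|M\|$ directly by the norms of the blocks (Lemma 1). All systems below are finite-dimensional, and the results are as follows.

(i) For an irreducible classical chain we prove [1, Theorem 3], with an exponent at least as large and a prefactor at least as small (Theorem 4).

(ii) For a quantum process with irreducible jump channel, the same computation proves [1, Theorem 11] with at least twice the exponent (Theorem 6). The variance bounds that accompany (i) and (ii) follow when the gap is positive (Corollary 7).

(iii) For a reset process with irreducible generator we prove [1, Theorem 13] with the same constants (Theorem 8). The proof in [1] uses a factorisation of the MGF that can fail (Sec. 3.4). Ours does not use it.

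(iv) For any counting observable of an irreducible process we rederive the large deviation principle (LDP) and the tail bound, [1, Theorems 2, 5, 10 and 15] (Theorem 9). Items (i)–(iii) do not depend on this part.

Elementary alternatives to perturbation theory are well established for additive functionals of classical chains, and we borrow from them. The four-block splitting is used by Healy [11] and by Chung, Lam, Liu and Mitzenmacher [12], who then solve a two-component recursion. Wagner [13] estimates the norm of the tilted operator directly. Huang and Li [14] and Zhu [15] prove Bernstein-type bounds under a weaker gap condition. Zhu uses the same blocks to estimate a resolvent and then recovers the MGF from it. Kachaiev [16] shortens the proof of the sharp Hoeffding bound while keeping the León–Perron operator. Lemma 1 is a quadratic off-diagonal estimate of a kind familiar in matrix analysis, cf. [17], and we claim no novelty for it. Our contribution is to show that this estimate alone yields the FPT bounds with their full constants, including in the non-commutative and reset settings.

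Sec. 2 treats classical processes, Sec. 3 quantum processes, and Sec. 4 general counting observables. We conclude in Sec. 5. The proofs are in the Appendices, and Appendix A contains the whole proof of the classical bound. References to [1] are to the arXiv version of May 2024.

## 2 Concentration Bound for FPTs in Classical Markov Processes

### 2.1 Preliminaries and Notation

Consider a continuous-time Markov chain on a finite set $E$ with at least two elements. Its generator is $\mathbf L=\mathbf W-\mathbf R$, where $\mathbf W$ contains the jump rates $w_{xy}$, $x\ne y$, and $\mathbf R$ is diagonal with entries $R_x=\sum_yw_{xy}$.

**Hypothesis 1.** The generator $\mathbf L$ is irreducible.

The jump chain $\mathbf P=\mathbf R^{-1}\mathbf W$ then has a fully supported invariant law $\pi$. We put $\langle f,g\rangle_\pi=\sum_x\pi(x)\overline{f(x)}g(x)$ and write $\mathbf 1$ for the constant function one.

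Let $\mathfrak E$ be the set of possible jumps and $T_{\mathfrak E}(k)$ the time of the $k$-th jump. The holding time at $x$ is exponential with rate $R_x$ and is independent of the next state. So for an initial law $\nu$ and $u<\min_xR_x$,

$$
\mathbb E_\nu\big[e^{uT_{\mathfrak E}(k)}\big]=\Big\langle\frac\nu\pi,\big((1-u\mathbf R^{-1})^{-1}\mathbf P\big)^k\mathbf 1\Big\rangle_\pi .\tag{1}
$$

We state our three tools in an arbitrary finite-dimensional Hilbert space with a distinguished unit vector $\mathbf 1$, so that they also cover the quantum case. Let $\Pi_\perp$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma 1 (Block bound).** *For an operator $M$, put*

$$
a=|\langle\mathbf 1,M\mathbf 1\rangle|,\qquad p=\|\Pi_\perp M\mathbf 1\|,\qquad q=\|\Pi_\perp M^\dagger\mathbf 1\|,\qquad d=\|\Pi_\perp M\Pi_\perp\|.
$$

*If $a>d$, then*

$$
\|M\|\le a+\frac{p^2+q^2}{2(a-d)}.
$$

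For an operator $P$ with $P\mathbf 1=P^\dagger\mathbf 1=\mathbf 1$, define

$$
\lambda=\|P\Pi_\perp\|,\qquad\varepsilon=1-\lambda,\qquad\delta=1-\lambda^2.\tag{2}
$$

Here $\varepsilon$ is the absolute spectral gap as defined in [1, Eq. (13)]. It is also called the spectral gap of $P^\dagger P$ there, a name which taken literally describes $\delta$. Our concentration bounds have prefactors at least one and are trivial if $\lambda\ge1$, so in the proofs we assume $\lambda<1$. Then $0<\varepsilon\le\delta\le\min\{1,2\varepsilon\}$, and a bound in terms of $\delta$ covers both readings.

**Lemma 2 (Tilted operator).** *Let $P$ be as above. Let $D$ be an operator such that $m=\langle\mathbf 1,D\mathbf 1\rangle$ is real, $\|D\mathbf 1\|\le b$, $\|D^\dagger\mathbf 1\|\le b$ and $\|D\|\le c$. If $u\in\mathbb R$ and $z:=c|u|<\delta/5$, then*

$$
\|(1-uD)^{-1}P\|\le1+mu+\frac{(2+\varepsilon^2)\,b^2u^2}{2(1-z)(\varepsilon-2z)}\le1+mu+\frac{2b^2u^2}{\delta-5z}.\tag{3}
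$$

The third tool is the usual Chernoff step, as in [1, 10]. Throughout,

$$
h(x)=\Big(1+\frac x2+\sqrt{1+x}\Big)^{-1},
$$

and an inequality containing $\pm$ is asserted for each sign separately.

**Lemma 3 (Chernoff step).** *Let $\eta,b,c>0$ and $m\in\mathbb R$. Suppose that, whenever $5c|u|<\eta$, a random variable $T$ satisfies*

$$
\mathbb E[e^{uT}]=\langle v,M_u^k\mathbf 1\rangle\qquad\text{with}\qquad\|M_u\|\le1+mu+\frac{2b^2u^2}{\eta-5c|u|}.
$$

*Then for every $\gamma>0$,*

$$
\mathbb P\Big(\pm\Big(\frac Tk-m\Big)\ge\gamma\Big)\le\|v\|\exp\Big(-k\frac{\gamma^2\eta}{4b^2}\,h\Big(\frac{5c\gamma}{2b^2}\Big)\Big).
$$

The three lemmas are proved in Appendices A.1–A.3.

### 2.2 Concentration Bound for Dynamical Activity

The bound involves three time scales:

$$
\langle t_{\mathfrak E}\rangle=\sum_x\frac{\pi(x)}{R_x},\qquad b_c=\Big(\sum_x\frac{\pi(x)}{R_x^2}\Big)^{1/2},\qquad c_c=\max_x\frac1{R_x}.
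$$

**Theorem 4 (Activity).** *Assume Hypothesis 1, and let $\delta$ be given by (2) for $\mathbf P$. For every initial law $\nu$, every $k\ge1$ and every $\gamma>0$,*

$$
\mathbb P_\nu\Big(\pm\Big(\frac{T_{\mathfrak E}(k)}k-\langle t_{\mathfrak E}\rangle\Big)\ge\gamma\Big)\le\Big\|\frac\nu\pi\Big\|_\pi\exp\Big(-k\frac{\gamma^2\delta}{4b_c^2}\,h\Big(\frac{5c_c\gamma}{2b_c^2}\Big)\Big).
$$

See Appendix A.4 for the proof. Since $\delta\ge\varepsilon$ and $\|\nu/\pi\|_\pi\le\max_x\nu(x)/\pi(x)$, this implies [1, Theorem 3].

## 3 Concentration Bounds for FPTs of Quantum Counting Processes

### 3.1 Preliminaries and Notation

Let $H\in M_n(\mathbb C)$ be self-adjoint, and let $(L_i)_{i\in I}$ be a finite nonempty family of nonzero jump operators. In the Heisenberg picture the generator is $\mathcal L=\mathcal L_0+\mathcal J$, where $\mathcal J=\sum_i\mathcal J_i$ and

$$
\mathcal J_i(x)=L_i^*xL_i,\qquad\mathcal L_0(x)=G^*x+xG,\qquad G=-\mathrm iH-\frac12\sum_iL_i^*L_i.
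$$

Now $\mathbf 1$ denotes the identity matrix, so that $\mathcal L(\mathbf 1)=0$. A lower star denotes the dual action on states. From an initial state $\rho$, the first $k$ labels and waiting times have joint density

$$
\operatorname{tr}\big(\rho\;e^{t_1\mathcal L_0}\mathcal J_{i_1}\cdots e^{t_k\mathcal L_0}\mathcal J_{i_k}(\mathbf 1)\big),\tag{4}
$$

and $T_I(k)=t_1+\dots+t_k$. We use the two irreducibility conditions of [1].

**Hypothesis 2.** The generator $\mathcal L$ has exactly one stationary state $\hat\sigma$, and $\hat\sigma>0$.

**Hypothesis 3.** The jump channel $\Phi=-\mathcal L_0^{-1}\mathcal J$ is defined and has exactly one invariant state $\sigma$, and $\sigma>0$.

**Lemma 5.** *Under either hypothesis, $\mathcal D=-\mathcal L_0^{-1}$ exists and equals $\int_0^\infty e^{t\mathcal L_0}dt$, and $\Phi(\mathbf 1)=\mathbf 1$. If $c$ is the operator norm of $\mathcal D$ for any norm on $M_n(\mathbb C)$, then for $c|u|<1$*

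$$
\mathbb E_\rho\big[e^{uT_I(k)}\big]=\operatorname{tr}\Big(\rho\,\big((1-u\mathcal D)^{-1}\Phi\big)^k(\mathbf 1)\Big).\tag{5}
$$

This is proved in Appendix B.1.

### 3.2 Concentration Bound on Total Number of Counts

Under Hypothesis 3, equip $M_n(\mathbb C)$ with the inner product $\langle x,y\rangle_\sigma=\operatorname{tr}(\sigma^{1/2}x^*\sigma^{1/2}y)$, and set

$$
\langle t_I\rangle=\operatorname{tr}(\sigma\mathcal D(\mathbf 1)),\qquad c_q=\|\mathcal D\|_{\sigma\to\sigma},\qquad C(\rho)=\|\sigma^{-1/2}\rho\,\sigma^{-1/2}\|_\sigma.
$$

**Theorem 6 (Total counts).** *Assume Hypothesis 3, and let $\delta$ be given by (2) for $\Phi$. For every initial state $\rho$, every $k\ge1$ and every $\gamma>0$,*

$$
\mathbb P_\rho\Big(\pm\Big(\frac{T_I(k)}k-\langle t_I\rangle\Big)\ge\gamma\Big)\le C(\rho)\exp\Big(-k\frac{\gamma^2\delta}{4c_q^2}\,h\Big(\frac{5\gamma}{2c_q}\Big)\Big).
$$

This implies [1, Theorem 11], which has $\varepsilon/8$ in place of $\delta/4$. No separate quantum estimate is needed, because Lemma 2 does not require $D$ to be self-adjoint.

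**Corollary 7.** *In the settings of Theorems 4 and 6 respectively, if $\varepsilon>0$ then*

$$
\frac{\operatorname{var}_\pi(T_{\mathfrak E}(k))}k\le\Big(\varepsilon+\frac2\varepsilon\Big)b_c^2,\qquad\frac{\operatorname{var}_\sigma(T_I(k))}k\le\Big(\varepsilon+\frac2\varepsilon\Big)c_q^2.
$$

These inequalities imply [1, Corollaries 4 and 12]. Appendix B.2 proves the theorem and the corollary.

### 3.3 Concentration Bound for Reset Processes

Assume Hypothesis 2, and let $L_i=|y_i\rangle\langle x_i|$ with $\|y_i\|=1$ and $x_i\neq0$. A count with label $i$ leaves the system in the state $\rho_i=|y_i\rangle\langle y_i|$. By (4), the next label $j$ and the waiting time $t$ then have joint density

$$
K_{ij}(t)=|\langle x_j|e^{tG}y_i\rangle|^2,\tag{6}
$$

whatever happened earlier. The labels therefore form a Markov chain with transition matrix $\mathbf P_{ij}=\langle x_j|\mathcal D_*(\rho_i)x_j\rangle$.

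Stationarity of $\hat\sigma$ reads $\hat\sigma=\mathcal D_*\mathcal J_*(\hat\sigma)=\sum_i\langle x_i|\hat\sigma x_i\rangle\mathcal D_*(\rho_i)$. Hence $\pi(i)\propto\langle x_i|\hat\sigma x_i\rangle$ is a fully supported invariant law of $\mathbf P$. Put

$$
\langle t_I\rangle=\sum_i\pi(i)\operatorname{tr}\mathcal D_*(\rho_i),\qquad b_r^2=\sum_i\pi(i)\|\mathcal D_*^2(\rho_i)\|_1,\qquad c_r=\|\mathcal D\|_{\infty\to\infty},
$$

where $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the trace and operator norms on $M_n(\mathbb C)$.

**Theorem 8 (Reset processes).** *Assume Hypothesis 2 and that all jump operators have rank one. Let $\varepsilon$ be given by (2) for $\mathbf P$ and $\langle\cdot,\cdot\rangle_\pi$. Let the initial state be $\sum_i\nu(i)\rho_i$ for a probability law $\nu$ on $I$. For every $k\ge1$ and $\gamma>0$,*

$$
\mathbb P_\nu\Big(\pm\Big(\frac{T_I(k)}k-\langle t_I\rangle\Big)\ge\gamma\Big)\le\Big\|\frac\nu\pi\Big\|_\pi\exp\Big(-k\frac{\gamma^2\varepsilon}{4b_r^2}\,h\Big(\frac{5c_r\gamma}{2b_r^2}\Big)\Big).
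$$

This is [1, Theorem 13], with the gap of [1, Eq. (13)]. We do not claim it with $\delta$ in place of $\varepsilon$. The proof, in Appendix B.3, applies Lemma 1 to the Laplace transform of (6).

### 3.4 Example: A Monitored Two-Level System

In [1] the MGF of a reset process is written using powers of $\mathbf F_u\mathbf P$, where $\mathbf F_u$ is the diagonal matrix of waiting-time MGFs. This treats a waiting time and the next label as conditionally independent, which they need not be.

Take $H=\Omega(|1\rangle\langle2|+|2\rangle\langle1|)$ with $\Omega\ne0$, and $L_j=\sqrt{\kappa_j}\,|j\rangle\langle j|$ with distinct $\kappa_1,\kappa_2>0$. The only stationary state is $\mathbf 1/2$. Since $K(0)=\operatorname{diag}(\kappa_1,\kappa_2)$,

$$
\lim_{u\to-\infty}u^2\,\mathbb E_{\rho_1}\big[e^{uT_I(2)}\big]=\kappa_1^2.
$$

The factorised formula gives the limit $\kappa_1(\mathbf P_{11}\kappa_1+\mathbf P_{12}\kappa_2)$, which is different because $\mathbf P_{12}>0$. By analyticity the two expressions cannot agree on a neighbourhood of $u=0$ either. Theorem 8 shows that the bound stated in [1] nevertheless holds.

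## 4 Large Deviation Principle and Tail Bound for General Counting Observables

Here we treat both settings together, writing $\mathcal L$ also for $\mathbf L$. Let $\mathfrak A$ be a nonempty subset of $\mathfrak E$ or of $I$, and let $T_{\mathfrak A}(k)$ be the time of the $k$-th jump in $\mathfrak A$. Let $\mathcal J_{\mathfrak A}$ be the part of $\mathbf W$ or of $\mathcal J$ that describes these jumps. Define

$$
\mathcal L_\infty=\mathcal L-\mathcal J_{\mathfrak A},\qquad\bar u=-\max\operatorname{Re}\operatorname{Sp}(\mathcal L_\infty),\qquad\Psi_u=-(u+\mathcal L_\infty)^{-1}\mathcal J_{\mathfrak A}\quad(u<\bar u),
$$

and write $r(\cdot)$ for the spectral radius.

**Theorem 9.** *Assume Hypothesis 1 in the classical case or Hypothesis 2 in the quantum case. Then $\bar u>0$, and the following hold for every initial state.*

1. *$T_{\mathfrak A}(k)/k$ satisfies an LDP with good rate function $I_{\mathfrak A}(t)=\sup_{u<\bar u}\{ut-\log r(\Psi_u)\}$.*
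2. *With $\beta=\|\mathcal L_\infty^{-1}\|_{\infty\to\infty}$, for all $k\ge1$ and $t>\beta$,*

$$
\mathbb P\Big(\frac{T_{\mathfrak A}(k)}k\ge t\Big)\le\exp\Big(-k\Big(\frac t\beta-1-\log\frac t\beta\Big)\Big).
$$

Appendix C contains the proof. The argument for part 2 is that of [1]. Part 1 uses the known inverse relation between the cumulant generating functions of a count and of its FPT [18, 19], which also appears in [1]. Starting from the counting side makes it unnecessary to analyse the singularity of $\Psi_u$ at $\bar u$.

## 5 Conclusions

The concentration bounds of [1] have a simple mechanism. Tilting by $u$ couples the constants to the centred observables with strength of order $u$. A gap $\varepsilon$ limits the effect of this coupling on the norm to order $u^2/\varepsilon$. Lemma 1 makes this statement non-asymptotic, so the higher-order terms never have to be computed.

As in [1], the two-sided bounds concern total counts and carry no information when the absolute spectral gap vanishes. We have not addressed either restriction.

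## Appendix A. Classical Markov Processes

### A.1 Proof of Lemma 1

Let $g,f$ be unit vectors, and put $s=\|\Pi_\perp g\|$ and $t=\|\Pi_\perp f\|$. Their components along $\mathbf 1$ have moduli $\sqrt{1-s^2}$ and $\sqrt{1-t^2}$. Expanding in blocks and using $xy\le(x^2+y^2)/2$ twice,

$$
|\langle g,Mf\rangle|\le a\sqrt{1-s^2}\sqrt{1-t^2}+ps+qt+d\,st\le a+ps+qt-\frac{a-d}2(s^2+t^2).
$$

The maximum of the right side over $s,t\in\mathbb R$ is the stated bound. ∎

### A.2 Proof of Lemma 2

Let $F=(1-uD)^{-1}$. Then $\|F\|\le1/(1-z)$ and

$$
F=1+uFD=1+uDF=1+uD+u^2DFD.
$$

We apply Lemma 1 to $M=FP$. We have $M\mathbf 1=F\mathbf 1$ and $\Pi_\perp M^\dagger\mathbf 1=u(P\Pi_\perp)^\dagger F^\dagger D^\dagger\mathbf 1$. Since $|mu|\le z<1$, the identities above give

$$
1-\frac z{1-z}\le a\le1+mu+\frac{b^2u^2}{1-z},\qquad p\le\frac{b|u|}{1-z},\qquad q\le\frac{\lambda b|u|}{1-z},\qquad d\le\frac\lambda{1-z}.
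$$

Thus $a-d\ge(\varepsilon-2z)/(1-z)$, which is positive because $5z<\delta\le2\varepsilon$. Lemma 1 yields

$$
\|M\|\le1+mu+\frac{b^2u^2}{1-z}\Big(1+\frac{1+\lambda^2}{2(\varepsilon-2z)}\Big).
$$

As $2\varepsilon+1+\lambda^2=2+\varepsilon^2$, the first inequality in (3) follows. For the second, multiply numerator and denominator by $2-\varepsilon$ and use

$$
(2+\varepsilon^2)(2-\varepsilon)\le4,\qquad(1-z)(\varepsilon-2z)(2-\varepsilon)\ge(1-z)(\delta-4z)\ge\delta-5z.\qquad∎
$$

### A.3 Proof of Lemma 3

Put $A=2b^2/\eta$ and $B=5c/\eta$, and take $u=\pm y$ with $0<y<1/B$. We have $\mathbb E[e^{uT}]\le\|v\|\,\|M_u\|^k$. By Markov's inequality and $1+x\le e^x$, the probability in question is at most

$$
\|v\|\exp\Big(-k\Big(\gamma y-\frac{Ay^2}{1-By}\Big)\Big).
$$

Choose $y=(1-1/\omega)/B$ with $\omega=\sqrt{1+B\gamma/A}$. The inner bracket becomes

$$
\frac{\gamma^2}{A(1+\omega)^2}=\frac{\gamma^2}{2A}\,h\Big(\frac{B\gamma}A\Big).\qquad∎
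$$

### A.4 Proof of Theorem 4

The matrix $\mathbf P$ is stochastic and preserves $\pi$, so $\mathbf P\mathbf 1=\mathbf P^\dagger\mathbf 1=\mathbf 1$. The self-adjoint operator $D=\mathbf R^{-1}$ satisfies the assumptions of Lemma 2 with $m=\langle t_{\mathfrak E}\rangle$, $b=b_c$ and $c=c_c$. By (1) and (3), Lemma 3 applies with $v=\nu/\pi$ and $\eta=\delta$. ∎

## Appendix B. Quantum Markov Processes

### B.1 Proof of Lemma 5

Let $\xi$ be a unit eigenvector of $G$ whose eigenvalue $\zeta$ has maximal real part, and put $\kappa=-2\operatorname{Re}\zeta=\sum_i\|L_i\xi\|^2$. Then

$$
\mathcal L_{0*}(|\xi\rangle\langle\xi|)=-\kappa|\xi\rangle\langle\xi|.
$$

So $-\kappa$ is an eigenvalue of $\mathcal L_0$. It has maximal real part, because $e^{t\mathcal L_0}(x)=e^{tG^*}xe^{tG}$.

We claim that $\kappa>0$. Under Hypothesis 3 this holds because $\mathcal L_0$ is invertible. Under Hypothesis 2, $\kappa=0$ would give $L_i\xi=0$ for all $i$. The state $|\xi\rangle\langle\xi|$ would then be stationary, hence strictly positive. This forces $n=1$ and $L_i=0$, which is excluded.

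Therefore $\mathcal D$ exists and has the eigenvalue $1/\kappa$, so $c\ge1/\kappa$. For $c|u|<1$ we thus have $u<\kappa$, and

$$
\int_0^\infty e^{ut}e^{t\mathcal L_0}dt=-(u+\mathcal L_0)^{-1}=(1-u\mathcal D)^{-1}\mathcal D.
$$

From $\mathcal L(\mathbf 1)=0$ we get $\Phi(\mathbf 1)=\mathbf 1$, so (4) has total mass one. Multiplying (4) by $e^{u(t_1+\dots+t_k)}$, summing over labels and integrating gives (5). ∎

### B.2 Proof of Theorem 6 and Corollary 7

We have $\langle\mathbf 1,x\rangle_\sigma=\operatorname{tr}(\sigma x)$. Hence $\mathbf 1$ is a unit vector, and invariance of $\sigma$ means $\Phi^\dagger(\mathbf 1)=\mathbf 1$. Lemma 2 applies with $P=\Phi$, $D=\mathcal D$, $m=\langle t_I\rangle$ and $b=c=c_q$. Moreover, $\operatorname{tr}(\rho x)=\langle v,x\rangle_\sigma$ for $v=\sigma^{-1/2}\rho\,\sigma^{-1/2}$. The theorem now follows from (5) and Lemma 3 with $\eta=\delta$.

For the corollary, $v=\mathbf 1$ in both settings. The first inequality in (3) gives, for the relevant FPT $T$ and small $u$ of either sign,

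$$
\log\mathbb E[e^{uT}]\le kmu+\frac k2\Big(\varepsilon+\frac2\varepsilon\Big)b^2u^2+O(|u|^3).
$$

The left side equals $u\,\mathbb E[T]+\frac12u^2\operatorname{var}(T)+O(|u|^3)$. The linear terms must agree, and comparing the quadratic terms gives the claim. ∎

### B.3 Proof of Theorem 8

Write $m,b,c$ for $\langle t_I\rangle,b_r,c_r$, and suppose $z=c|u|<\varepsilon/5$. Let $X$ be a label with law $\pi$, let $\tau$ be the following waiting time, and let $Y$ be the next label. Then $Y$ also has law $\pi$, and $\mathbb E[\tau]=m\le c$. Write $\mathbb E_i$ for the expectation given $X=i$, and define

$$
(Mf)(i)=\mathbb E_i[e^{u\tau}f(Y)].
$$

By (6), $\mathbb E_\nu[e^{uT_I(k)}]=\langle\nu/\pi,M^k\mathbf 1\rangle_\pi$.

Set $\psi=e^{u\tau}-1$, $U=u^2/((1-z)(1-2z))$ and $F_u=(1-u\mathcal D)^{-1}$. Lemma 5 gives $\mathbb E_i[e^{u\tau}]=\operatorname{tr}(\rho_iF_u(\mathbf 1))$, and likewise for $2u$. We use the identities

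$$
F_u-1=u\mathcal D+u^2\mathcal D^2F_u,\qquad F_{2u}-2F_u+1=2u^2\mathcal D^2F_uF_{2u}.
$$

Move $\mathcal D^2$ onto $\rho_i$, and use $\|F_u\|_{\infty\to\infty}\le(1-z)^{-1}$, $\|F_{2u}\|_{\infty\to\infty}\le(1-2z)^{-1}$ and $\|\mathcal D_*^2(\rho_i)\|_1\le c^2$. This gives

$$
\mathbb E[\psi]\le mu+b^2U,\qquad\mathbb E[\psi^2]\le2b^2U,\qquad\max_i\mathbb E_i[\psi^2]\le2c^2U\le9z^2,\tag{7}
$$

where the last step uses $z<1/5$. We now estimate the blocks of $M$.

1. Since $a=1+\mathbb E[\psi]$ and $\psi\ge u\tau$, we have $1-z\le a\le1+mu+b^2U$.

2. By Cauchy–Schwarz and (7), $|((M-\mathbf P)f)(i)|^2\le9z^2\,\mathbb E_i[|f(Y)|^2]$. Averaging over $\pi$ gives $\|M-\mathbf P\|\le3z$. Hence $d\le\lambda+3z$ and $a-d\ge\varepsilon-4z>0$.

3. The functions $g=\Pi_\perp M\mathbf 1$ and $f=\Pi_\perp M^\dagger\mathbf 1$ are real and centred, with norms $p$ and $q$. Therefore
$$
p^2+q^2=\langle g,M\mathbf 1\rangle_\pi+\langle\mathbf 1,Mf\rangle_\pi=\mathbb E\big[\psi\,(g(X)+f(Y))\big],
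$$
while
$$
\mathbb E\big[(g(X)+f(Y))^2\big]=p^2+q^2+2\langle g,\mathbf Pf\rangle_\pi\le(1+\lambda)(p^2+q^2).
$$
Cauchy–Schwarz and (7) give $p^2+q^2\le2(1+\lambda)b^2U$.

Lemma 1 and $\varepsilon+\lambda=1$ now yield

$$
\|M\|-1-mu\le b^2U\Big(1+\frac{1+\lambda}{\varepsilon-4z}\Big)=\frac{2b^2u^2}{(1-z)(\varepsilon-4z)}\le\frac{2b^2u^2}{\varepsilon-5z}.
$$

Lemma 3 with $v=\nu/\pi$ and $\eta=\varepsilon$ completes the proof. ∎

## Appendix C. Proof of Theorem 9

We use two standard results, which are needed only in this appendix. A map is *positivity improving* if it sends nonzero positive elements to strictly positive ones.

**Perron–Frobenius theory** ([20]; [21, Ch. 6 and Prop. 7.5]). Under Hypothesis 1 or 2, $e^{t\mathcal L}$ is positivity improving for all $t>0$. Whenever $e^{t\mathcal K}$ has this property, $\max\operatorname{Re}\operatorname{Sp}(\mathcal K)$ is an algebraically simple eigenvalue of $\mathcal K$, with strictly positive left and right eigenvectors.

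**Gärtner–Ellis theorem** [22, Theorem 2.3.6]. Suppose that $\Lambda(u)=\lim_kk^{-1}\log\mathbb E[e^{uT_k}]$ exists in $(-\infty,\infty]$ for all $u$, is lower semicontinuous, and is finite near $0$. Suppose also that $\Lambda$ is differentiable in the interior of its domain, with $|\Lambda'|\to\infty$ at finite boundary points. Then $T_k/k$ satisfies an LDP with good rate function $\sup_u\{ut-\Lambda(u)\}$.

*The counting eigenvalue.* Let $\mathcal K_s=\mathcal L_\infty+e^s\mathcal J_{\mathfrak A}$ and $\theta(s)=\max\operatorname{Re}\operatorname{Sp}(\mathcal K_s)$. The Dyson series of $e^{t\mathcal K_s}$ in powers of $\mathcal J_{\mathfrak A}$ is that of $e^{t\mathcal L}$, with the $j$-th term multiplied by $e^{js}$. All terms are positive maps, so $e^{t\mathcal K_s}$ is positivity improving.

Thus $\theta(s)$ is a simple eigenvalue, with strictly positive left and right eigenvectors $l_s$ and $x_s$. It is therefore smooth in $s$. Writing $\langle\cdot,\cdot\rangle$ for the pairing of states with observables,

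$$
\theta'(s)=e^s\frac{\langle l_s,\mathcal J_{\mathfrak A}x_s\rangle}{\langle l_s,x_s\rangle}>0.
$$

Also $\theta(0)=0$, since $\mathcal L\mathbf 1=0$. By continuity of the spectrum, $\theta(s)\downarrow-\bar u$ as $s\to-\infty$, and $-\bar u$ is an eigenvalue of $\mathcal L_\infty$. Hence $\bar u>0$ and $\beta\ge1/\bar u$.

Summing over the uncounted jumps shows that the times between counted jumps have joint density $\langle\rho,e^{t_1\mathcal L_\infty}\mathcal J_{\mathfrak A}\cdots e^{t_k\mathcal L_\infty}\mathcal J_{\mathfrak A}\mathbf 1\rangle$, where $\rho$ is the initial state. For $u<\bar u$ the map $\Psi_u=\int_0^\infty e^{t(u+\mathcal L_\infty)}\mathcal J_{\mathfrak A}\,dt$ is positive, $\Psi_0\mathbf 1=\mathbf 1$, and

$$
\mathbb E\big[e^{uT_{\mathfrak A}(k)}\big]=\langle\rho,\Psi_u^k\mathbf 1\rangle.\tag{8}
$$

*Part 2.* For $0\le u<1/\beta$,

$$
\Psi_u\mathbf 1=(1+u\mathcal L_\infty^{-1})^{-1}\mathbf 1\le(1-u\beta)^{-1}\mathbf 1.
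$$

By positivity, (8) is at most $(1-u\beta)^{-k}$. Markov's inequality with $u=1/\beta-1/t$ gives the tail bound. Comparing derivatives at $u=0$ also gives $\mathbb E[T_{\mathfrak A}(k)]\le k\beta$.

*Part 1.* For $u=-\theta(s)$, the equation $\mathcal K_sx_s=\theta(s)x_s$ reads $\Psi_ux_s=e^{-s}x_s$. Since $x_s$ lies between two positive multiples of $\mathbf 1$, the element $e^{sk}\Psi_u^k\mathbf 1$ does too, uniformly in $k$. By positivity the powers of $e^s\Psi_u$ are then bounded, so $r(\Psi_u)=e^{-s}$. Together with (8), this gives

$$
\Lambda(u)=\log r(\Psi_u)=-s\qquad\text{for }u=-\theta(s).\tag{9}
$$

For $u<0$, Jensen's inequality gives $\mathbb E[e^{uT_{\mathfrak A}(k)}]\ge e^{uk\beta}$. By (9), $\theta(s)\ge s/\beta$ for $s>0$. Therefore $-\theta$ is a diffeomorphism from $\mathbb R$ onto $(-\infty,\bar u)$.

By (9), $\Lambda$ is smooth on this interval and tends to $+\infty$ as $u\uparrow\bar u$. The MGF increases with $u$, so $\Lambda=+\infty$ on $[\bar u,\infty)$, and $\Lambda$ is lower semicontinuous. Finally, $\Lambda$ is convex with $\Lambda(0)=0$, so $\Lambda'(u)\ge\Lambda(u)/u\to\infty$ as $u\uparrow\bar u$. The Gärtner–Ellis theorem applies. ∎
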